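# Estimating a spline stochastic trend inside a gap in the spatial design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Hyun, Burman & Paul (2018), a spatial trend is obtained by smoothing white noise with a tensor product B-spline of degree $k$ and knot spacing $2R$, and it is observed with stationary noise. We ask how well this trend can be estimated in a region that contains no observations. We assume known $k$ and $R$, Gaussian noise, a fixed bounded convex gap, and sites that become dense in an expanding window around the gap. Let $w$ be the side, in units of $2R$, of the largest axis-parallel cube in the gap that contains the target point, and let $v$ be the effective noise level. Consistent estimation is possible if $w<k+1$ and impossible if $w>k+1$. If $q<w<q+1$ for an integer $0\le q\le k$, and the window expands fast enough, the smallest mean squared error is $v^{(2k-2q+1)/(2k+2)}$ up to logarithmic factors, in every dimension. If in addition the correlated noise dominates, we find the exact constant for cubical gaps with $q\ge1$ and for intervals with $q=0$. In the first case the error converges to a spline smoothing of a Gaussian field whose covariance is a product of explicit logarithmic kernels.

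**Keywords:** spatial process; stochastic trend; missing data; kriging; B-spline; log-correlated field

## 1 Introduction

Suppose that a process on $\mathbb R^d$ is recorded at sites $S_1,\dots,S_n$ according to

$$Z_i=\mu(S_i)+\varepsilon(S_i)+\eta_i,\qquad i=1,\dots,n, \tag{1}$$

where $\mu$ is a random trend, $\varepsilon$ is stationary with covariance $\gamma(Nh)$ at lag $h$, and the $\eta_i$ are measurement errors. Our aim is to estimate $\mu(x)$ when $x$ lies in a gap, that is, an open region without sites.

Burman & Shumway (2009) studied the estimation of a stochastic trend in a time series. Hyun, Burman & Paul (2018) proposed a spatial trend, built from iterated boxcar averages of white noise, and analyzed local linear regression at points where the design density is positive. They found the same rate as for a deterministic trend of comparable smoothness. In a gap, smoothness alone cannot give consistency, because a smooth bump can be added there without affecting the data. The boxcar construction does more than make the trend smooth, however. It also places zeros in the spectral density.

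It is classical that spectral zeros can permit interpolation without error from noise-free data (Kolmogorov 1941, Dym & McKean 1976). Ghosh & Lebowitz (2018) studied this phenomenon under the name of maximal rigidity, and Lachièze-Rey (2024) gave spectral criteria for several forms of rigidity. The closest work is Lachièze-Rey (2025), which exhibits fields of finite range that are determined inside small balls by their values outside, but not inside large balls. These results are qualitative and require exact observation of the whole exterior. They do not say whether the reconstruction survives noise, or at what rate. Spectral zeros also account for the failure of the screening effect for the triangular covariance (Stein 1999, Chapter 3).

In this paper we determine the effect of noise for the spline trend. The exponent in the optimal rate is a step function of a local width of the gap. It falls by $1/(k+1)$ each time that the width passes a multiple of $2R$, and consistency is lost beyond $2(k+1)R$. For cubical gaps wider than $2R$ we obtain the exact error and its limiting distribution when the correlated noise dominates. The threshold on the line in the absence of noise follows from the classical theory. The rates, constants and limit field are, to our knowledge, new. We treat $k$ and $R$ as known, and we do not determine the rate at widths that are exact multiples of $2R$.

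Two ingredients of our estimator come from elsewhere. One-sided inverses of boxcar convolutions are used in density deconvolution (Belomestny & Goldenshluger 2021), and the way we combine scales across coordinates goes back to Smolyak (1963).

Section 2 describes the model and the design. Section 3 gives the rates for convex gaps, and Section 4 gives the exact asymptotic errors. The proofs are in Section 5.

## 2 A stochastic trend with a gap in the design

We choose the unit of length so that $2R=1$, fix an integer $k\ge1$, and put $p=k+1$. Let $b_r$ be the $r$-fold convolution of the indicator of $[-1/2,1/2]$, with $b_0$ the Dirac mass $\delta_0$, and let $B_r=b_r^{\otimes d}$. The trend is

$$\mu(x)=\int B_p(x-u)\,dW(u),$$

where $W$ is Gaussian white noise on $\mathbb R^d$. This is the stationary version of the trend of Hyun et al. (2018). With $\hat u(\omega)=\int e^{-i\omega\cdot y}u(dy)$, its spectral density is

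$$f(\omega)=\hat B_1(\omega)^{2p}=\prod_{i=1}^d s(\omega_i)^{2p},\qquad s(t)=\frac{\sin(t/2)}{t/2}.$$

We make the following assumptions.

**(A1)** The gap $G$ is a fixed bounded open convex set. The sites are i.i.d. uniform on $D=[-M,M]^d\setminus G$. Their intensity is $\lambda=n/|D|$.

**(A2)** The process $\varepsilon$ is centered and Gaussian. The function $\gamma$ is continuous, nonnegative and integrable, and $\hat\gamma(\omega)\ge c(1+|\omega|)^{-A}$ for some $c,A>0$. The $\eta_i$ are i.i.d. $N(0,\tau^2)$ with $\tau>0$. The sites, $W$, $\varepsilon$ and the $\eta_i$ are independent.

**(A3)** $\lambda$, $N$ and $M$ tend to infinity.

Exponential and Matérn covariances satisfy (A2). After rescaling, the design is one on the unit cube with $R\to0$, a gap proportional to $R$, and a trend of fixed variance. Define the effective noise level and an associated length by

$$v=\lambda^{-1}+\hat\gamma(0)N^{-d},\qquad T=v^{-1/(2p)}.$$

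We study

$$\rho(x)=\inf_{\hat\mu}\,\mathbb E\{\hat\mu-\mu(x)\}^2,$$

where the infimum is over all measurable functions of the sites and the observations. It is attained by the kriging predictor, whose error we denote by $e(x)=\mu(x)-\mathbb E\{\mu(x)\mid\text{data}\}$.

## 3 Rates of convergence in a convex gap

We first describe the idea. If $q\le k$, convolution with $b_p$ annihilates any polynomial of degree $q$ multiplied by a measure with period one and mean zero. A combination of such weights that equals $\delta_x$ on $G$ therefore gives a formal expression for $\mu(x)$ in terms of values outside $G$. Tapering the weights at distance $L$ produces a squared bias of order $L^{2q+1-2p}$ and a variance of order $vL^{2q+1}$, and these balance at $L=T$.

The degree that is needed depends on the local width

$$w(x)=\sup\{\text{side of } Q:\ Q \text{ is a closed axis-parallel cube},\ x\in Q\subset G\}.$$

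For an integer $0\le q\le k$, write

$$\alpha=2(k-q)+1=2p-2q-1 .$$

**Theorem 1.** *Assume (A1)–(A3), and let $x\in G$ and $0\le q\le k$. The following hold eventually, with positive constants that do not depend on $\lambda,N,M$.*

*(a) If $w(x)>k+1$, then $\rho(x)\ge c$.*

*(b) If $w(x)>q$, then $\rho(x)\ge c\max\{T^{-\alpha}(\log T)^{1-d},\,M^{-d\alpha}\}$.*

*(c) If $w(x)<q+1$, then $\rho(x)\le C\min(T,M)^{-\alpha}$ for $q\ge1$. For $q=0$ the same bound holds with the extra factor $\{\log\min(T,M)\}^d$.*

*In particular, if $q<w(x)<q+1$ and $M\ge T$, then $\rho(x)$ equals $v^{(2k-2q+1)/(2k+2)}$ up to powers of $\log(1/v)$.*

The upper bound is attained by an explicit linear estimator, constructed in Lemma 4. Part (b) shows that the window must expand for any estimator to be consistent.

**Remark 1.** The exponent can vary within one gap. Let $k=2$, and let $G$ be the disc of radius $2$ centered at the origin of the plane. Then $w(0)=2\sqrt2$, and $w((t,0))=2\sqrt{4-t^2}$ for $\sqrt2\le t<2$. For $M\ge T$, the exponents $1/6$, $1/2$ and $5/6$ all occur along this radius.

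**Remark 2.** In a gap it matters whether the trend is deterministic or stochastic. Consider even the deterministic trends $B_p*\xi$ with $|\xi|\le1$, which share the kernel of $\mu$ and are smoother than $\mu$. If $w(x)>k$, the proof of (b) produces such a trend that vanishes outside $G$ but not at $x$. Hence no estimator is uniformly consistent over this class when $k<w(x)<k+1$, although the stochastic trend can be estimated at a polynomial rate.

**Remark 3.** Convexity cannot be dropped. For a narrow bump $\phi$, the function $B_p*\partial_1^p\cdots\partial_d^p\phi$ is supported in $(k+2)^d$ arbitrarily small holes arranged on a unit lattice. The proof of (a) shows that the trend cannot be estimated consistently at their centers.

## 4 Exact asymptotic error

We now suppose that the correlated noise dominates and that the window is wide.

**(A4)** $N^d/\lambda\to0$ and $M/T\to\infty$.

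Let $G=(-w/2,w/2)^d$, where $w=q+\theta$ and $0<\theta<1$. Define

$$h_q=\min_{P}\frac1{2\pi}\int_{\mathbb R}\frac{P(t)^2}{1+t^{2p}}\,dt, \tag{2}$$

where $P$ ranges over the real monic polynomials of degree $q$. For $|t|,|t'|<\theta/2$, put

$$\mathcal G(t,t')=\frac1\pi\log\left|\frac{z(t)+z(t')}{z(t)-z(t')}\right|,\qquad z(t)=\left\{\frac{\sin\pi(\theta/2+t)}{\sin\pi(\theta/2-t)}\right\}^{1/2},$$

and let

$$V(y,y')=\int_{-\theta/2}^{\theta/2}\int_{-\theta/2}^{\theta/2} b_q(y-t)\,b_q(y'-t')\,\mathcal G(t,t')\,dt\,dt' .$$

**Theorem 2.** *Assume (A1)–(A4). Let $G$ be the cube above, with $1\le q\le k$ and any $d\ge1$, and put*

$$c_T=\frac{h_q}{\pi^{d-1}(d-1)!}\,T^{\alpha}(\log T)^{d-1}.$$

*Then, for all $x,x'\in G$,*

$$c_T\,\mathbb E\{e(x)e(x')\}\to\prod_{i=1}^d V(x_i,x_i').$$

*Moreover, the finite-dimensional distributions of $c_T^{1/2}e$ converge to those of the centered Gaussian field with this covariance.*

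Thus the logarithmic factor in Theorem 1(b) cannot be improved in general. Unusually, it makes the error smaller as the dimension increases. When $q=0$ there is no spline to smooth the logarithmic singularity of $\mathcal G$, and the result takes a different form.

**Theorem 3.** *Assume (A1)–(A4). Let $d=1$, and let $G$ be an interval of length $w<1$. Then, for every $x\in G$,*

$$\rho(x)\sim\frac1\pi\sin\Big(\frac{\pi}{2k+2}\Big)\,v^{(2k+1)/(2k+2)}\log\frac1v .$$

The constant depends neither on $x$ nor on the length of the gap.

**Remark 4.** Hyun et al. (2018) analyze the case $k=2$. The moments

$$\frac1{2\pi}\int \frac{t^{2a}}{1+t^{2p}}\,dt=\Big\{2p\sin\frac{(2a+1)\pi}{2p}\Big\}^{-1}$$

then give $h_0=1/3$, $h_1=1/6$ and $h_2=1/4$. On the line, under (A1)–(A4), we obtain the following.

| Length of the gap | Asymptotic value of $\rho(x)$ |
|---|---|
| less than $2R$ | $(2\pi)^{-1}v^{5/6}\log(1/v)$ |
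| between $2R$ and $4R$ | $6V(x,x)\,v^{1/2}$ |
| between $4R$ and $6R$ | $4V(x,x)\,v^{1/6}$ |
| more than $6R$ | bounded away from zero |

In our notation, their optimal rate for the local linear estimator at a point surrounded by data is $v^{4/5}$. The rate in the first row is faster, although there are no observations near $x$.

## 5 Proofs

We write $\|\cdot\|$ for the $L^2$ norm and $m(g)=\int g\,dm$ for a finite signed measure $m$. The smallest mean squared error for $m(\mu)$ is denoted by $\rho(m)$. For $j\in\mathbb Z^d$, let $\mathcal C_j=2\pi j+[-\pi,\pi]^d$ be the $j$th cell, and let $\langle j\rangle=\prod_i|2\pi j_i|$. A quantity is called *negligible* if it is $O(T^{-a})$ for every $a$.

Define

$$\mathcal R(m)=\inf_{\nu\in L^2(D)}\big\{\|B_p*(m-\nu)\|^2+v\|\nu\|^2\big\}.$$

For $g=B_p*\xi$ with real $\xi\in L^2(\mathbb R^d)$, put $\|g\|_v^2=\|\xi\|^2+v^{-1}\int_Dg^2$. In $L^2(\mathbb R^d)\times L^2(D)$, the quantity $\mathcal R(m)$ is the squared distance from $(B_p*m,0)$ to the subspace of pairs $(B_p*\nu,-v^{1/2}\nu)$. The orthogonal complement of this subspace consists of the pairs $(\xi,v^{-1/2}g|_D)$. Hence

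$$\mathcal R(m)=\max\{m(g)^2:\|g\|_v\le1\}. \tag{3}$$

For a possibly complex $u\in L^2$, put $\mathcal J(u)=(2\pi)^{-d}\int(f+v)|\hat u|^2$. Since $\int ug=\int(B_p*u)\xi$ and $\|g\|\le\|\xi\|$, the Cauchy–Schwarz inequality gives

$$\Big|\int_Gug\Big|\le\big\{\mathcal J(u)^{1/2}+\|u\,1_{\mathbb R^d\setminus[-M,M]^d}\|\big\}\,\|g\|_v. \tag{4}$$

**Lemma 1.** *(a) We have $\rho(m)\le C\,\mathcal R(m)$. Under (A4) we may take $C=1+o(1)$.*

*(b) For real $F\in C_c^\infty(G)$, define $h$ by $\hat h=v\hat F/(f+v)$. Then*

$$\rho(m)\ge\frac{m(F-h)^2}{I(F)},\qquad I(F)=(2\pi)^{-d}\int\frac{\Lambda|\hat F|^2}{f+v},$$

*for a weight with $1\le\Lambda(\omega)\le C(1+|\omega|)^A$. Under (A4) we may take $\Lambda(\omega)=vN^d/\hat\gamma(\omega/N)$, and the bound also holds conditionally on the sites.*

Under (A4), this weight tends to one uniformly on sets where $|\omega|=o(N)$.

*Proof.* (a) Use the estimator $\lambda^{-1}\sum_i\nu(S_i)Z_i$. Given $\mu$ and $\varepsilon$, its mean is $\int\nu(\mu+\varepsilon)$, and its expected conditional variance is at most $C\lambda^{-1}\|\nu\|^2$. Since $\hat\gamma\le\hat\gamma(0)$, its mean squared error is at most

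$$\|B_p*(m-\nu)\|^2+\{\hat\gamma(0)N^{-d}+C\lambda^{-1}\}\|\nu\|^2.$$

(b) We have $F-h=B_p*\xi$, where $\hat\xi=\hat B_p\hat F/(f+v)$. Let $U=\int\xi\,dW+U'$. Here $U'$ is a linear functional of the noise whose covariance with $\varepsilon(S_i)+\eta_i$, given the sites, is $h(S_i)$.

Given the sites, $U$ has covariance $F(S_i)=0$ with every $Z_i$, so it is independent of the observations. Therefore $\mathbb E[\{m(\mu)-\hat\mu\}U]=m(F-h)$ for any estimator with finite risk, and

$$\rho(m)\ge m(F-h)^2/\mathbb EU^2 .$$

If $\lambda^{-1}\ge v/2$, take $U'=\tau^{-2}\sum_i h(S_i)\eta_i$, whose variance is at most $2\tau^{-2}v^{-1}\|h\|^2$. Otherwise take $U'$ in the Gaussian space of $\varepsilon$, with variance $(2\pi)^{-d}\int|\hat h|^2N^d/\hat\gamma(\omega/N)$. In either case $\mathbb EU^2\le I(F)$ by (A2). Under (A4) the second case applies, and then $U$ does not depend on the sites. □

**Lemma 2.** *Let $H\ge0$ be continuous and rapidly decreasing, and let $0\le\Phi(t)\le C/(1+t^2)$. Then*

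$$\frac{T}{(\log T)^{d-1}}\int H(\omega)\,\Phi(T\hat B_1(\omega))\,d\omega\to\frac{2^{d-1}}{(d-1)!}\int\Phi\ \sum_j\langle j\rangle H(2\pi j).$$

*Proof.* The image of Lebesgue measure on $[-a,a]^d$ under $z\mapsto\prod_i z_i$ has density

$$\frac{2^{d-1}}{(d-1)!}\{\log(a^d/|t|)\}^{d-1},\qquad |t|<a^d. \tag{5}$$

On $\mathcal C_j$ we have $|s(\omega_i)|\ge c|\omega_i-2\pi j_i|/(1+|j_i|)$. Hence

$$\int_{\mathcal C_j}\Phi(T\hat B_1)\le C\,T^{-1}(\log T)^{d-1}\prod_i(1+|j_i|),$$

and by dominated convergence it suffices to treat a single cell.

Fix a small $a>0$. The part of the cell where some $|s(\omega_i)|$ exceeds $a$ contributes $o(T^{-1}\log^{d-1}T)$, by the same bound in dimension $d-1$. This part is the whole cell if $\langle j\rangle=0$. On the remaining part, use the coordinates $z_i=s(\omega_i)$. The Jacobian tends to $\langle j\rangle$ as $a\to0$, because $|s'(2\pi j_i)|=1/|2\pi j_i|$. Apply (5), let $T\to\infty$, and then let $a\to0$. □

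We next construct the estimator. For $r\ge1$ we have $b_r^{(r)}=(\delta_{-1/2}-\delta_{1/2})^{*r}$. This measure has the two convolution inverses

$$E_r^+=\sum_{a\ge0}\binom{a+r-1}{r-1}\delta_{a+r/2},\qquad E_r^-=(-1)^r\sum_{a\ge0}\binom{a+r-1}{r-1}\delta_{-a-r/2}.$$

Their difference is $\sum_{y\in r/2+\mathbb Z}Q(y)\delta_y$, where $Q(y)=\binom{y+r/2-1}{r-1}$ is a polynomial of degree $r-1$. Set

$$\Pi=E_r^+-E_r^--Q(y)\,dy,$$

and let $\Pi^{(i)}$ denote this measure placed on the $i$th coordinate axis.

**Lemma 3.** *Suppose that $w(x)<r$. There are $\epsilon>0$ and compactly supported finite signed measures $m_1,\dots,m_d$ such that*

$$\delta_x=\sum_{i=1}^d\Pi^{(i)}*m_i\quad\text{on } G_\epsilon=G+(-\epsilon,\epsilon)^d .$$

*If $d=1$, then $\epsilon$ and the bounds on the support and total variation of $m_1$ can be chosen independently of $x\in G$.*

*Proof.* Let $I_r=[-r/2,r/2]^d$. For $\sigma\in\{+,-\}^d$, let $O_\sigma=\{t:\sigma_it_i\ge r/2\text{ for all }i\}$.

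If $y\in x+I_r$, the cube $y+I_r$ contains $x$. It is not contained in $\bar G$, since shrinking it towards $x$ would otherwise give $w(x)\ge r$. Some linear functional is therefore larger at a point of this cube than its maximum over $\bar G$. Let $\sigma$ be the signs of its coefficients. The functional is at least as large throughout $y+O_\sigma$, so $y+O_\sigma$ is at a positive distance from $G$.

It follows that the open sets $\{y:\operatorname{dist}(y+O_\sigma,G)>0\}$ cover $x+I_r$. Take a smooth, compactly supported partition of unity $\{\chi_\sigma\}$ on a neighborhood of $x+I_r$, subordinate to this cover, and put

$$m_\sigma=\partial_1^r\cdots\partial_d^r\{\chi_\sigma B_r(\cdot-x)\}.$$

By the Leibniz rule this is a finite measure. The measure $E^\sigma=\bigotimes_iE_r^{\sigma_i}$ is supported in $O_\sigma$, so $E^\sigma*m_\sigma$ vanishes on $G_\epsilon$ for some $\epsilon>0$. Also $(E_r^+)^{\otimes d}*\sum_\sigma m_\sigma=\delta_x$. Hence

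$$\delta_x=\sum_\sigma\{(E_r^+)^{\otimes d}-E^\sigma\}*m_\sigma\quad\text{on }G_\epsilon.$$

Telescope each difference into tensor products that have $E_r^+-E_r^-$ in one coordinate. That factor may be replaced by $\Pi$, because $m_\sigma$ is an $r$th derivative in every coordinate and $Q^{(r)}=0$. The other factors may be restricted to a large bounded interval without changing the result on $G_\epsilon$. Collecting terms gives the $m_i$.

For $d=1$, the two open sets cover $\mathbb R$, so one partition of unity serves for all $x$. □

Choose an even $\psi\in C_c^\infty(-\epsilon,\epsilon)$ with $\hat\psi(t)=1+O(t^{2p})$. Put $\psi^J(t)=J\psi(Jt)$, $\psi_0=\psi$ and $\psi_l=\psi^{2^l}-\psi^{2^{l-1}}$ for $l\ge1$. For $l\in\mathbb N_0^d$, let $\Psi_l=\bigotimes_i\psi_{l_i}$ and $|l|=\sum_i l_i$. Then $\sum_l\hat\Psi_l=1$ and $\sum_l|\hat\Psi_l|\le C$. The one-dimensional bound

$$|\hat\psi_l(t)|\le C\min\{1,2^{-l}(1+|t|)\}^{2p}(1+2^{-l}|t|)^{-2}$$

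gives

$$\sum_j\sup_{\mathcal C_j}|\hat\Psi_l|\le C2^{|l|},\qquad\sum_j\sup_{\mathcal C_j}\frac{|\hat\Psi_l(\omega)|}{\prod_i(1+|\omega_i|)^{2p}}\le C2^{(1-2p)|l|}. \tag{6}$$

We consider the measures $\delta_x^{\mathcal A}=\sum_{l\in\mathcal A}\Psi_l*\delta_x$ for two kinds of index set. The set $\mathcal A=\mathbb N_0^d$ gives $\delta_x$. For $J$ a power of two, the set $\mathcal A=\{l:\max_i2^{l_i}>J\}$ gives $\delta_x-(\psi^J)^{\otimes d}*\delta_x$.

**Lemma 4.** *Suppose that $w(x)<r=q+1\le p$. Let $L=c_0\min(T,M)$ with $c_0>0$ sufficiently small, and let $L_l=2^{-|l|}L$. Then*

$$\mathcal R(\delta_x^{\mathcal A})\le CL^{-\alpha}\sum_{l\in\mathcal A}2^{-2q|l|}\,\frac{\min(1,L_l)}{n_l}, \tag{7}$$

*where $n_l=1$. If $G$ is an axis-parallel cube, then (7) holds with $n_l=(1+\log_+L_l)^{d-1}$, uniformly in $x\in G$.*

*Proof.* Let $\Delta(t)$ be the distance from $t$ to $2\pi\mathbb Z\setminus\{0\}$. Then $\Delta\le2\pi$ and $|s(t)|\le C\Delta(t)/(1+|t|)$.

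For $K\ge1$, put $\Pi_K=\chi(\cdot/K)\Pi$, where $\chi\in C_c^\infty$ equals one on a sufficiently large fixed interval. By Poisson summation, $\hat\Pi_K(t)$ is a signed sum of the transforms of $\chi(\cdot/K)Q$ at the points $t-2\pi j$, $j\ne0$. The term $j=0$ is absent because we subtracted $Q(y)\,dy$. Thus, for every $a\ge2$,

$$|\hat\Pi_K(t)|\le C_aK^r\{1+K\Delta(t)\}^{-a}.$$

Consequently, on any interval of length $2\pi$ and for $b\in\{0,p\}$,

$$\int\Delta^{2b}|\hat\Pi_K||\hat\Pi_{K'}|\le C(KK')^{r-b-1/2}(K/K')^{1/2},\qquad 1\le K\le K'. \tag{8}$$

For $L_l\ge1$, define $u_l=\sum_i\Pi^{(i)}_{L_l}*m_i$. This measure equals $\delta_x$ on $G_\epsilon$ and is supported in $[-CL,CL]^d$. By (8), on every cell,

$$\int_{\mathcal C_j}\prod_i\Delta(\omega_i)^{2b}\,|\hat u_l|^2\le CL_l^{2r-2b-1}/n_l,\qquad b\in\{0,p\}, \tag{9}$$

with $n_l=1$.

For a cube we use a different $u_l$. Applying Lemma 3 in each coordinate gives $\delta_x=\Pi^{\otimes d}*m'$ on $G_\epsilon$, with $m'$ bounded uniformly in $x$. Let $u_l$ be the average of $(\bigotimes_i\Pi_{2^{a_i}})*m'$ over $a\in\mathbb N_0^d$ with $|a|=\lfloor\log_2L_l\rfloor$. The number of terms is of order $(1+\log L_l)^{d-1}$. By (8), the cross term indexed by $a,a'$ is at most $CL_l^{2r-2b-1}2^{-\sum_i|a_i-a_i'|/2}$. Summing over $a'$ and then over $a$ proves (9) with the stated $n_l$.

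For $L_l<1$, put $u_l=\delta_x$. Now define

$$\nu=\sum_{l\in\mathcal A}\Psi_l*(\delta_x-u_l),\qquad\text{so that}\qquad\delta_x^{\mathcal A}-\nu=\sum_{l\in\mathcal A}\Psi_l*u_l.$$

The first sum is finite and vanishes on $G$. It is supported in the window if $c_0$ is small. For any numbers $a_l$ we have $|\sum_l\hat\Psi_la_l|^2\le C\sum_l|\hat\Psi_l||a_l|^2$. Together with (6) and (9), this bounds $\mathcal R(\delta_x^{\mathcal A})$ by

$$C\sum_{l\in\mathcal A,\,L_l\ge1}\frac{v2^{|l|}L_l^{2r-1}+2^{(1-2p)|l|}L_l^{2r-1-2p}}{n_l}+C\sum_{l\in\mathcal A,\,L_l<1}2^{(1-2p)|l|}.$$

Since $v\le CL^{-2p}$, each numerator in the first sum is at most $CL^{-\alpha}2^{-2q|l|}$. Each term of the second sum equals $L^{-\alpha}2^{-2q|l|}L_l^\alpha$, and $\alpha\ge1$. This proves (7). □

**Proof of Theorem 1:** Part (c) follows from Lemmas 1(a) and 4. The sum in (7) is bounded if $q\ge1$, and it is $O(\log^dL)$ if $q=0$.

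If $w(x)>q$, we can choose a smooth bump $\phi\ge0$ such that $F=B_q*\phi$ belongs to $C_c^\infty(G)$ and $F(x)>0$. Apply Lemma 1(b). We have $h(x)\to0$ by dominated convergence. Lemma 2 with $\Phi(t)=t^{2q}/(1+t^{2p})$ gives $I(F)\le CT^\alpha(\log T)^{d-1}$. This proves the first bound in (b).

For the remaining bounds, suppose that $B_p*\xi$ vanishes on $D$. Taking $U=\int\xi\,dW$ in the proof of Lemma 1(b) gives

$$\rho(x)\ge(B_p*\xi)(x)^2/\|\xi\|^2 .$$

If $w(x)>p$, we may take $\xi$ to be a smooth bump, which proves (a).

If $w(x)>q$ with $q\le k$, then $F=B_p*\xi$ for

$$\xi=(E^+_{p-q})^{\otimes d}*\partial_1^{p-q}\cdots\partial_d^{p-q}\phi,\qquad|\xi(y)|\le C\prod_i(1+|y_i|)^{k-q}.$$

Restricting $\xi$ to $[-M-p,M+p]^d$ does not change $B_p*\xi$ in the window, and it gives $\|\xi\|^2\le CM^{d\alpha}$. This proves the second bound in (b). For $q=k$ the function $\xi$ is bounded, as used in Remark 2. □

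The exact constants require an optimal taper. Write $\|\kappa\|_*^2=\|\kappa\|^2+\|\kappa^{(p)}\|^2$.

**Lemma 5.** *For $0\le q\le k$ and $\epsilon>0$, there is $\kappa\in C_c^\infty(\mathbb R)$ that equals a polynomial $\sum_{a=q}^{p-1}\kappa_at^a$ near zero, with $\kappa_q=1/q!$ and $\|\kappa\|_*^2\le(1+\epsilon)/h_q$.*

*Proof.* The minimizer $P$ in (2) is orthogonal to all polynomials of lower degree for the weight $(1+t^{2p})^{-1}$. Consider the function in the Sobolev space $H^p$ with Fourier transform $(-i)^qP(t)/\{h_q(1+t^{2p})\}$. Its derivatives at zero vanish up to order $q-1$, its $q$th derivative there is one, and its squared norm is $1/h_q$.

Subtract its Taylor polynomial of degree $p-1$, multiplied by a cutoff function. The remainder is a limit in $H^p$ of functions in $C_c^\infty(\mathbb R\setminus\{0\})$, which proves the claim. □

**Proof of Theorem 2:** Let $m$ be a finite linear combination of Dirac masses in $G$, and put

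$$V_m=\iint\prod_iV(x_i,x_i')\,m(dx)\,m(dx').$$

We show that $c_T\rho(m)\to V_m$.

*Step 1: the limiting quadratic form.* Let $\mathcal H$ consist of the functions in $H^{1/2}(\mathbb R/\mathbb Z)$ that vanish outside $[-\theta/2,\theta/2]$, with squared norm $\sum_j|2\pi j||\hat\phi(2\pi j)|^2$. By dilation and mollification, $C_c^\infty(-\theta/2,\theta/2)$ is dense in $\mathcal H$. The squared norm is the Dirichlet integral of the harmonic extension of $\phi$ to the unit disc.

The function $z(t)$ is the boundary value of a conformal map from the disc to a quadrant, namely the square root of a Möbius map. It sends the arc $|t|<\theta/2$ to the real half-axis and the complementary arc to the imaginary half-axis. By reflection, $\mathcal G$ is the Green function for a Neumann condition on the first arc and a Dirichlet condition on the second. Hence it is the covariance kernel dual to the norm of $\mathcal H$. Taking tensor products gives

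$$V_m=\sup\{m(B_q*\phi)^2:\phi\in\mathcal H^{\otimes d},\ \mathcal E(\phi)\le1\},\qquad\mathcal E(\phi)=\sum_{j\in\mathbb Z^d}\langle j\rangle|\hat\phi(2\pi j)|^2. \tag{10}$$

*Step 2: the lower bound.* Take $\phi\in C_c^\infty((-\theta/2,\theta/2)^d)$, let $P$ minimize (2), and define $F$ by

$$\hat F=T^{-q}P(T\hat B_1)\,\hat\phi .$$

Then $F$ is $B_q*\phi$ plus a combination of the functions $B_a*\phi$, $a<q$, with coefficients tending to zero. In particular $F\in C_c^\infty(G)$ and $m(F-h)\to m(B_q*\phi)$.

Lemma 2 with $\Phi(t)=P(t)^2/(1+t^{2p})$ gives $I(F)/c_T\to\mathcal E(\phi)$. Here we use that $\Lambda\to1$ locally uniformly and that $\Lambda$ is polynomially bounded. Lemma 1(b) and (10) now yield $\liminf c_T\rho(m)\ge V_m$.

*Step 3: compactness.* By Lemma 1(a), it remains to bound $\limsup c_T\mathcal R(m)$. Using (3), choose $g=g_T$ with $\|g\|_v^2=c_T$ and $m(g)^2=c_T\mathcal R(m)$, and pass to a subsequence that realizes the upper limit.

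In Lemma 4 we have $L\asymp T$ and $1/n_l\le C(1+|l|)^{d-1}(\log T)^{1-d}$. Therefore, uniformly in $y\in G$,

$$\delta_y^{\mathcal A}(g)^2\le C\sum_{l\in\mathcal A}2^{-2q|l|}(1+|l|)^{d-1}.$$

Since $q\ge1$, the functions $g_T$ are uniformly bounded on $G$. Moreover, $g_T-(\psi^J)^{\otimes d}*g_T\to0$ on $G$ as $J\to\infty$, uniformly in $T$. Hence the $g_T$ are equicontinuous on compact subsets of $G$. Along a further subsequence, they converge boundedly and locally uniformly to a function $F$ on $G$, which we extend by zero.

*Step 4: the form of the limit.* Fix $a<q$, an integer $j\ne0$, and $\varphi\in C_c^\infty(\mathbb R^{d-1})$. Let $\chi\in C_c^\infty$ equal one near zero, and put

$$u(y)=e^{2\pi ijy_1}\,y_1^a\,\chi(y_1/T)\,\varphi(y_2,\dots,y_d).$$

Since $f(\omega)\le C|\omega_1-2\pi j|^{2p}$, we have $\mathcal J(u)\le CT^{2a+1-2p}=o(1/c_T)$. By (4), $\int_Gug_T\to0$. The same argument applies in each coordinate. Thus $\hat F$ vanishes to order $q$ on every hyperplane $\omega_i=2\pi j$, $j\neq0$, and $\hat F/\hat B_q$ is entire.

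Outside unit discs around its zeros, $|\sin(z/2)|\ge ce^{|\operatorname{Im}z|/2}$. The maximum principle in each variable therefore bounds $\hat F/\hat B_q$ by

$$C(1+|z|)^{qd}\exp\Big(\frac\theta2\sum_i|\operatorname{Im}z_i|\Big).$$

By the Paley–Wiener–Schwartz theorem (Hörmander 1990, Theorem 7.3.1), $F=B_q*\phi$ for a distribution $\phi$ supported in $[-\theta/2,\theta/2]^d$.

*Step 5: a family of tapers.* Fix $0<\epsilon<1/d$, and take $\kappa$ from Lemma 5. Choose a real $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(t)\,dt/t=1$ and $\int\chi(t)t^{-a}\,dt/t=0$ for $1\le a\le p-1$. Define the Schwartz function

$$K(y)=\int_{\mathbb R^{d-1}}\kappa\Big(\frac{y_1}{\prod_{b\ge2}|\zeta_b|}\Big)\prod_{b=2}^d\frac{\chi(|\zeta_b|)\,e^{i\zeta_by_b}}{(i\operatorname{sgn}\zeta_b)^q}\,\frac{d\zeta_b}{2|\zeta_b|}.$$

Let $\beta$ be uniformly distributed on the simplex $\{\beta\in[\epsilon,1]^d:\sum_b\beta_b=1\}$, and put

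$$K_T(y)=T^q\,\mathbb E_\beta K(T^{-\beta_1}y_1,\dots,T^{-\beta_d}y_d).$$

For $d=1$ this is simply $T^q\kappa(y/T)$. We need three properties of $K_T$.

First, for small $y_1$ we have $K(y)=\sum_{a=q}^{p-1}\kappa_ay_1^a\prod_{b\ge2}k_a(y_b)$, where

$$k_a(t)=\int\chi(|\zeta|)\,|\zeta|^{-a}(i\operatorname{sgn}\zeta)^{-q}e^{i\zeta t}\,\frac{d\zeta}{2|\zeta|}.$$

The moment conditions give $k_a(t)=O(|t|^a)$ and $k_q(t)=t^q/q!+O(|t|^{q+1})$. Hence $K_T(y)\to\prod_b(y_b^q/q!)$ uniformly on $G$.

Second, $K_T$ has negligible $L^2$ norm outside the window, and $\hat K_T$ has negligible $L^2$ norm outside $[-T^{-\epsilon/2},T^{-\epsilon/2}]^d$. Indeed, the scales $T^{\beta_b}$ lie in $[T^\epsilon,T^{1-\epsilon}]$ when $d\ge2$. When $d=1$, the support of $K_T$ lies in the window by (A4).

Third, substitute $\xi_b=T^{-\beta_b}\zeta_b$. The argument of $\kappa$ becomes $y_1/(T\prod_{b\ge2}|\xi_b|)$, which does not depend on $\beta$. Plancherel's identity gives

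$$(2\pi)^{-d}\int\Big\{1+\Big(T\prod_{b=1}^d\xi_b\Big)^{2p}\Big\}|\hat K_T|^2=\pi^{d-1}T^{2q+1}\|\kappa\|_*^2\int_{\mathbb R_+^{d-1}}A_T^2\prod_{b\ge2}\frac{d\xi_b}{\xi_b}, \tag{11}$$

where $A_T=\mathbb E_\beta\prod_{b\ge2}\chi(T^{\beta_b}\xi_b)$. In logarithmic coordinates, $A_T$ is the convolution of a fixed kernel of mass one with the uniform density on a simplex of volume $\{(1-d\epsilon)\log T\}^{d-1}/(d-1)!$. The last integral in (11) is therefore asymptotic to the reciprocal of this volume.

*Step 6: the upper bound.* Take finitely many coefficients $a_j$ with $\langle j\rangle\ne0$, and put

$$u(y)=\sum_ja_je^{-2\pi ij\cdot y}K_{T/\langle j\rangle}(y).$$

Up to negligible errors, the Fourier transforms of the summands are supported in disjoint shrinking neighborhoods of the points $-2\pi j$. At $-2\pi j+\xi$ in such a neighborhood,

$$f+v=\{1+o(1)\}\,T^{-2p}\Big\{1+\Big(T\langle j\rangle^{-1}\prod_b\xi_b\Big)^{2p}\Big\}.$$

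By (11),

$$\limsup c_T\mathcal J(u)\le\frac{1+\epsilon}{(1-d\epsilon)^{d-1}}\sum_j|a_j|^2\langle j\rangle^{-2q-1}.$$

On the other hand, $\int_Gug_T\to\sum_ja_jF_j$, where

$$F_j=\int F(y)\,e^{-2\pi ij\cdot y}\prod_b\frac{y_b^q}{q!}\,dy .$$

Differentiating $\hat F=\hat B_q\hat\phi$ shows that $|F_j|=\langle j\rangle^{-q}|\hat\phi(2\pi j)|$. Apply (4), let $\epsilon\to0$, and optimize over the $a_j$. This gives $\mathcal E(\phi)\le1$.

The form $\mathcal E$ omits the Fourier coefficients with some $j_b=0$. Integrate the periodization of $\phi$ in the $b$th variable against a smooth bump of mass one supported off the arc. The result is zero, which expresses these coefficients as rapidly convergent combinations of those with $j_b\ne0$. Hence $\phi\in(H^{1/2})^{\otimes d}$, and by its support $\phi\in\mathcal H^{\otimes d}$. Now (10) gives

$$\limsup c_T\mathcal R(m)=m(F)^2\le V_m .$$

We have proved that $c_T\rho(m)\to V_m$, and polarization gives the covariances. Given the sites, $m(e)$ is centered Gaussian. By Step 2 and Lemma 1(b), its conditional variance times $c_T$ is at least $V_m-o(1)$, uniformly in the sites. The mean of this quantity tends to $V_m$, so it converges to $V_m$ in $L^1$. The Cramér–Wold device completes the proof. □

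**Proof of Theorem 3:** Take $G=(-w/2,w/2)$ and write $\omega_j=2\pi j$. Since $1/h_0=2p\sin(\pi/2p)$, we must show that

$$\rho(x)\sim(\pi h_0)^{-1}T^{1-2p}\log T .$$

Fix $0<\beta<\beta'<1$, and let $J$ be a power of two in $(T^\beta/2,T^\beta]$. For $0<|j|\le T^{\beta'}$, parametrize $\mathcal C_j$ by $\omega=\omega_j(1+t/T)$. Then $T|s(\omega)|\ge c|t|$ on the cell. Moreover, uniformly in these $j$ and in $|t|\le T^{(1-\beta')/2}$,

$$\omega-\omega_j\to0,\qquad f+v=\{1+o(1)\}\,T^{-2p}(1+t^{2p}). \tag{12}$$

For the lower bound, choose an even $\varphi\in C_c^\infty$ with small support, $\varphi(0)=1$ and $\hat\varphi\ge0$. Put

$$F(y)=\int_1^J\varphi(a(y-x))\,\frac{da}{a}.$$

Then $F\in C_c^\infty(G)$, $F(x)=\log J$, and

$$|\hat F(\omega)|=\frac1{|\omega|}\int_{|\omega|/J}^{|\omega|}\hat\varphi\le\min\Big(C,\frac\pi{|\omega|}\Big).$$

The cells with $|j|>T^{\beta'}$ contribute negligibly to $I(F)$ and to $h(x)$. On the other cells $\Lambda\to1$ uniformly, because $T=o(N)$. By (12) and dominated convergence,

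$$I(F)\le\{1+o(1)\}\,\pi^2h_0T^{2p-1}\sum_{0<|j|\le T^{\beta'}}\frac1{|\omega_j|}\le\{1+o(1)\}\,\pi h_0T^{2p-1}\log T .$$

Each of these cells contributes $O(1/T)$ to $h(x)$, so $h(x)\to0$. Lemma 1(b) gives the required lower bound multiplied by $\beta^2$. Now let $\beta\to1$.

For the upper bound, let $\|g\|_v^2=T^{2p-1}$. By (3) and Lemma 4,

$$\sup_Gg^2\le C\log T,\qquad\{g(x)-\psi^J*g(x)\}^2\le C\{1+(1-\beta)\log T\}, \tag{13}$$

where $C$ does not depend on $\beta$.

Choose a smooth $\chi$ of mass one supported in $(w/2,1-w/2)$. Let $Y(y)=\sum_{j\ne0}a_je^{i\omega_jy}$ be the periodization of $\psi^J(\cdot-x)-\chi$. For large $T$ it equals $\psi^J(\cdot-x)$ on $G$. Its coefficients are $a_j=\hat\psi(\omega_j/J)e^{-i\omega_jx}-\hat\chi(\omega_j)$, so

$$\sum_{j\neq 0}|a_j|^2/|\omega_j|\le\pi^{-1}\log J+O(1).$$

Take $\kappa$ from Lemma 5 with $q=0$, and put

$$u(y)=\sum_{0<|j|\le T^{\beta'}}a_je^{i\omega_jy}\kappa(\omega_jy/T).$$

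This function is supported in the window. Up to a negligible error, the Fourier transform of its $j$th term is carried by the range in (12), and these ranges are disjoint. Hence

$$\mathcal J(u)\le\{1+o(1)\}\,T^{1-2p}\|\kappa\|_*^2\,\pi^{-1}\log T. \tag{14}$$

On $G$, the arguments of $\kappa$ tend uniformly to zero. Thus, up to a negligible error,

$$u(y)=\sum_{a=0}^{p-1}\kappa_a\Big(\frac{y}{iT}\Big)^aY^{(a)}(y).$$

Since $\kappa_0=1$ and $\int_G|Y^{(a)}|\le CJ^a$, we have $\int_G|u-Y|=O(J/T)$. Combining (4), (13) and (14) gives, uniformly in $g$,

$$\limsup\frac{|g(x)|}{(\log T)^{1/2}}\le\Big(\frac{1+\epsilon}{\pi h_0}\Big)^{1/2}+C(1-\beta)^{1/2}.$$

Let $\beta\to1$ and $\epsilon\to0$, and apply (3) and Lemma 1(a). □
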